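# Certifying Thompson Samples over Permutation Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The BOPS-T algorithm of Deshwal et al. (2022) selects a permutation of $d$ objects by applying a semidefinite programming (SDP) relaxation to a Thompson sample from a Kendall-kernel Gaussian process. We ask how tight this relaxation is on the instances that BOPS-T itself generates, and whether any efficient method can certify a better bound. With unit-variance weights, the true optimum is $\Theta(d^{3/2})$. We prove that the SDP value is $(1/\pi+o(1))\,d^{3/2}\ln d$, even after adding Sherali–Adams constraints on $d^{o(1)}$ objects. We also give an algorithm that lowers the constant to $(1-\gamma)/\pi$ in time $\exp(d^{\gamma+o(1)})$. Finally, we show that beating this constant, for any $\gamma\in[0,1)$, would solve an explicit learning problem, and we prove a matching low-degree lower bound for that problem. If that bound predicts running time correctly, the whole trade-off is optimal.

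## 1 Introduction

A Bayesian optimization method solves an inner optimization problem before every function evaluation. Over permutations, for example placements of blocks on a chip, this inner problem is itself hard. BOPS-T (Deshwal et al. 2022) writes it as a quadratic assignment problem and applies an SDP relaxation, while its regret analysis assumes an exact solution. A relaxation can bridge the two, because its value bounds how far the selected permutation is from optimal. How good is that bound on a Thompson sample?

The key challenge is that a ranking has structure at about $\ln d$ scales. In the true optimum, the contributions of finer scales decay geometrically. We show that the relaxation collects an equal contribution from every scale between $\sqrt d$ and $d$.

**Contributions.**

- We give certificates of value $\big(\frac{1-\gamma}{\pi}+o(1)\big)d^{3/2}\ln d$, computable in time $d^{O(d^\gamma)}$ (Theorem 1).
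- We determine the SDP value to first order. The integrality gap is $\Theta(\ln d)$ at any given iteration, and it survives polynomially many Sherali–Adams levels (Theorem 2).
- We turn any certifier with a smaller constant into an algorithm for a *hidden-curve test* (Theorem 3). The reduction does not need a planted distribution that is hard to detect.
- We prove a low-degree lower bound for this test, at the degree matching the trade-off (Theorem 4).

All four theorems are unconditional. Optimality among *all* algorithms also needs the hardness hypothesis stated in Section 6.

## 2 Problem Formulation

We write $\sigma\in\mathcal S_d$ for permutations and reserve $\pi$ for the constant. For a real skew-symmetric matrix $G$, let
$$H_G(\sigma)=\tfrac12\sum_{i,j}G_{ij}\operatorname{sgn}(\sigma(j)-\sigma(i)),\qquad \mathrm{OPT}(G)=\max_\sigma H_G(\sigma).$$
BOPS-T minimizes $\hat w^T\phi(\sigma)$, where $\phi$ is the Kendall feature map and $\hat w$ is a posterior sample. With $G_{ij}=\hat w_{ij}$ for $i<j$, this objective is $-\binom d2^{-1/2}H_G(\sigma)$.

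Under the Bayesian model, $\hat w$ and the true weight vector have the same conditional law given the history. So $\hat w$ has unconditional law $N(0,I)$ at every iteration, however the earlier permutations were selected. Accordingly, a *random* $G$ has independent $N(0,1)$ entries above the diagonal.

**Certifiers.** A certifier is a possibly randomized algorithm whose output is always at least $\mathrm{OPT}(G)$, for every input $G$. Running times refer to real arithmetic with Gaussian sampling and spectral decompositions.

**The relaxation.** Let $\mathrm{SDP}(G)$ be the maximum of
$$\mathrm{val}(Y)=\tfrac12\sum_{i,j,a,b}G_{ij}\operatorname{sgn}(b-a)\,Y_{ia,jb}$$
over doubly stochastic $P$ and symmetric $Y$ such that, with $p=\mathrm{vec}(P)$,
$$Y\succeq pp^T,\quad Y\ge0,\quad Y_{ia,ia}=P_{ia},\quad Y_{ia,ib}=Y_{ia,ja}=0\quad(a\ne b,\ i\ne j).$$
If $c$ indicates a row or column of $P$, then $c^T(Y-pp^T)c=0$, so $Yc=p$. Hence $\sum_{a,b}Y_{ia,jb}=\sum_{i,j}Y_{ia,jb}=1$.

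This is the relaxation of Zhao et al. (1998). BOPS-T implements a weakening of it (Bravo Ferreira, Khoo, and Singer 2017), to which our lower bound also applies.

For $t\ge2$, the stronger relaxation $\mathrm{SDP}_t$ also requires $Y_{ia,jb}=\mu\{\sigma(i)=a,\sigma(j)=b\}$. Here $\mu$ is a signed measure of mass one on $\mathcal S_d$ whose marginal on the positions of any $t$ objects is nonnegative.

**Standard facts.** "W.h.p." means with probability $1-o(1)$. The notation $o_\delta(1)$ denotes a constant that tends to zero with $\delta$, and $\|\cdot\|$ is the Euclidean or operator norm.

- **(F1)** W.h.p. $\|G\|=(2+o(1))\sqrt d$, and the top $\lfloor\delta d\rfloor$ eigenvalues of $\pm\mathrm iG$ are at least $(2-o_\delta(1))\sqrt d$.
- **(F2)** A real standard Gaussian $n\times n'$ matrix has norm above $\sqrt n+\sqrt{n'}+y$ with probability at most $e^{-y^2/2}$.
- **(F3)** A 1-Lipschitz function on $SO(n)$ deviates from its mean by $y$ with probability at most $2e^{-cny^2}$.

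**Proposition 1.** *W.h.p., $0.56\,d^{3/2}\le \mathrm{OPT}(G)\le1.6\,d^{3/2}$.*

**Proof.** The number of discordant pairs is at most $\sum_i|\sigma(i)-\sigma'(i)|$ (Diaconis and Graham 1977). So the increments of $H_G$ have variance at most those of $2\sum_iB_i(\sigma(i))$, for independent Brownian motions $B_i$. The Sudakov–Fernique inequality gives $\mathbb E\,\mathrm{OPT}\le2d\sqrt{2d/\pi}$.

Sorting by decreasing row sums $s_i$ achieves $\sum_{i<j}\mathbb E\,G_{ij}\operatorname{sgn}(s_i-s_j)=(d-1)\sqrt{d/\pi}$. Finally, OPT is $d$-Lipschitz in the weights, so Gaussian concentration applies. ∎

## 3 Related Work

**Random ordering problems.** For tournaments, the order $d^{3/2}$ is due to Spencer (1971) and de la Vega (1983). A dyadic spectral argument certifies $O(d^{3/2}\ln d)$; see Alon and Spencer (2016, §9.1) and Satake (2019). Yu (2026) determines refutation thresholds for random ordering constraints up to polylogarithmic factors. For dense pairwise comparisons, the lower bound there excludes only certificates of value $o(d^{3/2})$, which is below the true optimum. We determine the logarithmic factor and its constant for Gaussian weights.

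**Worst-case gaps.** Charikar, Makarychev, and Makarychev (2007) used sine series to relate the ordering objective to the cut norm within a tight logarithmic factor. Guruswami et al. (2011) built SDP gaps from their example. Our logarithm has the same Fourier origin, but our instance is random.

**Certification.** We borrow SDP witnesses built from a top eigenspace from Montanari and Sen (2016), and planting in that eigenspace from Bandeira, Kunisky, and Wein (2020). Enumerating small submatrices is familiar from restricted isometry certification (Koiran and Zouzias 2014). Kothari et al. (2023) explain why planting many components undetectably is difficult.

Hybrid arguments convert refutation into learning with advantage inversely proportional to the sample size (Vadhan 2017; Kothari and Livni 2018). We obtain constant advantage by resampling a few rows, in the spirit of computational concentration of measure (Etesami, Mahloujifar, and Mahmoody 2020).

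**Low-degree bounds.** Theorem 4 adapts the Jensen argument of Schramm and Wein (2022). Its conditioning on inactive samples is modeled on the dual certificates of Sohn and Wein (2025). Kunisky, Moore, and Wein (2024) use invariant theory for related bounds.

## 4 Certification Algorithms for Permutation Spaces

We bound comparisons between distant positions spectrally, and comparisons between nearby positions using small submatrices.

**Theorem 1.** *(a) W.h.p., $\mathrm{SDP}(G)\le(1/\pi+o(1))d^{3/2}\ln d$.*

*(b) For each $\gamma\in[0,1)$, a certifier running in time $d^{O(d^\gamma)}$ outputs $\big(\frac{1-\gamma}\pi+o(1)\big)d^{3/2}\ln d$ w.h.p.*

**Proof.** Extend sgn from $(-d,d)$ with period $2d$. For an integer $1\le L\le d$, its average over $[h-L,h+L]$ is
$$\psi_L(h)=\sum_{k\ge1\text{ odd}}c_k\sin\frac{\pi kh}d,\qquad c_k=\frac4{\pi k}\cdot\frac{\sin(\pi kL/d)}{\pi kL/d}.$$
Splitting the sum at $k=d/L$ gives $\sum|c_k|\le\frac2\pi\ln(d/L)+O(1)$.

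For feasible $Y$ and real $\theta$, the matrix $X_{ij}=\sum_{a,b}Y_{ia,jb}e^{\mathrm i\theta(b-a)}$ is positive semidefinite (PSD) with unit diagonal. Thus $|\sum G_{ij}X_{ij}|\le d\|G\|$. With $E_{ab}=\operatorname{sgn}(b-a)-\psi_L(b-a)$, we obtain
$$\mathrm{val}(Y)\le\frac{d\|G\|}\pi\Big(\ln\frac dL+O(1)\Big)+\frac12\sum G_{ij}E_{ab}Y_{ia,jb}.\tag{4.1}$$
We have $|E_{ab}|\le2$, and $E_{ab}=0$ when $L\le|b-a|\le d-L$. So $E$ is supported on $O(d/L)$ blocks of size at most $L\times L$.

(a) Since $Y\ge0$ and $\sum_{i,j}Y_{ia,jb}=1$, the last term of (4.1) is $O(dL\max|G_{ij}|)$. For $L=\lfloor\sqrt d\rfloor$ this is $O(d^{3/2}\sqrt{\ln d})$ w.h.p. Now apply (F1).

(b) Let $s=\lceil d^\gamma\rceil$, and compute the largest norm $\Lambda_s$ of an $s\times s$ submatrix of $G$. Every $L\times L$ submatrix then has norm at most $\lceil L/s\rceil\Lambda_s$.

Since $E_{ab}=(\psi_1-\psi_L)(b-a)$, the sine expansion shows that each block of $E$ has nuclear norm $O(L\ln d)$. When $Y$ comes from a permutation, the last term of (4.1) is therefore $O(d\lceil L/s\rceil\Lambda_s\ln d)$. The certifier outputs the resulting bound, whose implied constants are absolute.

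Write a random $G$ as $(W-W^T)/\sqrt2$ with $W$ standard Gaussian. By (F2) and a union bound, $\Lambda_s=O(\sqrt{s\ln d})$ w.h.p. For $L=\lfloor\sqrt{ds}/\ln d\rfloor$, the last term is $O(d^{3/2}\sqrt{\ln d})$ and the first has the claimed value. ∎

## 5 Theoretical Analysis for the SDP Relaxation

**Theorem 2.** *Let $2\le t\le d^{\tau+o(1)}$ with $0\le\tau<1/4$. W.h.p., $\mathrm{SDP}_t(G)$ has a feasible point with all $P_{ia}=1/d$ and value at least $\big(\frac{1-4\tau}\pi-o(1)\big)d^{3/2}\ln d$. In particular, for $t=d^{o(1)}$, both $\mathrm{SDP}(G)$ and $\mathrm{SDP}_t(G)$ equal*
$$\Big(\frac1\pi+o(1)\Big)d^{3/2}\ln d.$$

**Proof.** The key idea is to reuse the top eigenspace of $G$ at each of the first $r$ frequencies, where $r=\lfloor\sqrt d/(6t^2\ln d)\rfloor$.

**A flat spectral witness.** Fix a small $\delta>0$. Let $m=\lfloor\delta d\rfloor$, let $J$ be the all-ones matrix, and put $C=I-J/d$. Let $\Pi_0$ project onto the top $m$ eigenvectors of $-\mathrm iCGC$ in $\mathbf 1^\perp$.

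The law of $\Pi_0$ is invariant under rotations of $\mathbf 1^\perp$. Each entry is a 2-Lipschitz function of the rotation, and the rotational average is $\frac m{d-1}C$. By (F3), w.h.p. all entries of $\frac dm\Pi_0-I$ are $O_\delta(\sqrt{\ln d/d})$.

Put $b_i=1-(1-\delta)\frac dm(\Pi_0)_{ii}=\delta+o(1)$, and define
$$\Pi=(1-\delta)\tfrac dm\Pi_0+C\Delta C,\qquad \Delta=\operatorname{diag}\Big(\frac{b_i-\sum_jb_j/(d(d-1))}{1-2/d}\Big)\succeq0.$$
Then $\Pi$ is PSD, has unit diagonal, annihilates $\mathbf 1$, and has norm $O_\delta(1)$. Applying (F1) on $\mathbf 1^\perp$ gives
$$\operatorname{tr}(-\mathrm iG\Pi)\ge(2-o_\delta(1))d^{3/2}.\tag{5.1}$$

Let $B=\frac d{d-1}C$ and write $\Pi-B=Z^++\mathrm iZ^-$, with $Z^+$ real symmetric and $Z^-$ real skew-symmetric. Both have zero diagonal and zero row sums. For large $d$, their entries are at most $\ln d/\sqrt d$ in absolute value.

**The feasible point.** Let $\omega=e^{2\pi\mathrm i/d}$, $\mathcal R=\mathbb Z_d\setminus\{-r,\dots,r\}$ and $\chi=2r/|\mathcal R|$. Set
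$$X^0=J,\qquad X^k=\Pi,\ \ X^{-k}=\overline\Pi\quad(1\le k\le r),\qquad X^k=B-\chi Z^+\quad(k\in\mathcal R),$$
$$Y_{ia,jb}=d^{-2}\sum_{k\in\mathbb Z_d}X^k_{ij}\,\omega^{k(b-a)}.$$
Every $X^k$ is PSD, because $\chi\|Z^+\|=o(1)$ and $B\succeq I$ on $\mathbf 1^\perp$. The term $k=0$ is $pp^T$ for $P=J/d$. Thus $Y$ is real and $Y\succeq pp^T$.

The unit diagonals give $Y_{ia,ib}=1_{a=b}/d$. For $i\ne j$,
$$d^2Y_{ia,jb}=\tfrac d{d-1}1_{a\ne b}+Z^+_{ij}K^+_{ab}+Z^-_{ij}K^-_{ab},\tag{5.2}$$
where
$$K^+_{ab}=2\sum_{k=1}^r\cos\frac{2\pi k(b-a)}d-\chi\sum_{k\in\mathcal R}\omega^{k(b-a)},\qquad K^-_{ab}=-2\sum_{k=1}^r\sin\frac{2\pi k(b-a)}d.$$
These matrices have zero diagonal and zero row sums, and their entries are bounded by $4r$ and $2r$. In particular $Y_{ia,ja}=0$.

**Local distributions.** Let $\Phi_\pm(\sigma)=\sum_{i,j}Z^\pm_{ij}K^\pm_{\sigma(i)\sigma(j)}$. Take $\sigma$ uniform and a set $U$ of $n\le t$ objects. Suppressing the sign, put $z_i=\sum_{j\in U}Z_{ij}$ and $k_i=\sum_{j\in U}K_{\sigma(i)\sigma(j)}$. Separating pairs with two, one or no indices in $U$, and using the zero row sums, gives
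$$\mathbb E[\Phi\mid\sigma|_U]=\sum_{i,j\in U}Z_{ij}K_{\sigma(i)\sigma(j)}+\frac{2\sum_{i\in U}z_ik_i}{d-n}+\frac{(\sum_{i\in U}z_i)(\sum_{i\in U}k_i)}{(d-n)(d-n-1)}.$$
This vanishes for $n\le1$. For $U=\{i,j\}$ it equals $c_\pm Z^\pm_{ij}K^\pm_{\sigma(i)\sigma(j)}$, where $c_+=\frac{2(d-1)}{d-3}$ and $c_-=\frac{2d}{d-2}$. Since $t=o(d)$, its absolute value is always at most $2t^2\max|Z_{ij}|\max|K_{ab}|$.

Let $\mu$ have density $1+\frac{d-1}d(\Phi_+/c_++\Phi_-/c_-)$ with respect to the uniform measure. By (5.2), its pair marginals are $Y$. Its marginals on $t$ objects have density at least $1-6rt^2\ln d/\sqrt d\ge0$. Hence $Y\ge0$, and $Y$ is feasible for $\mathrm{SDP}_t$.

**The value.** For $k\ne0$ we have $\sum_{a,b}\operatorname{sgn}(b-a)\omega^{k(b-a)}=\mathrm id\cot(\pi k/d)$. Real symmetric matrices are orthogonal to $G$, so
$$\mathrm{val}(Y)=\operatorname{tr}(-\mathrm iG\Pi)\sum_{k=1}^r\frac{\cot(\pi k/d)}d=\operatorname{tr}(-\mathrm iG\Pi)\Big(\frac{\ln r}\pi+O(1)\Big).$$
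Use (5.1) and $\ln r\ge(\frac12-2\tau-o(1))\ln d$, then let $\delta\to0$. Theorem 1(a) gives the final assertion. ∎

In the units of the Gaussian process, the gap between the SDP bound and any permutation is $(\sqrt2/\pi+o(1))\sqrt d\ln d$. By Proposition 1, the entire range of the sampled function is only $O(\sqrt d)$.

## 6 Theoretical Analysis for General Certifiers

Fix $\delta\in(0,\frac12)$ and $\nu\in(0,1)$, and let $r\le m=\lfloor\delta d\rfloor$. Define a random vector $v\in\mathbb C^r$ as follows. With probability $\nu$ it is *inactive*, meaning standard complex Gaussian. Otherwise
$$v=\sqrt{1-\nu}\,\big(e^{2\pi\mathrm ikx}\big)_{k=1}^r+\sqrt\nu\,g',$$
with $x$ uniform on $\mathbb R/\mathbb Z$ and $g'$ an independent standard complex Gaussian. The moments of $v$ of order at most two are those of a standard complex Gaussian.

For an $m\times m$ unitary $V$, let $\mathcal P_V$ be the law of $V(v,g)$, with $g\in\mathbb C^{m-r}$ an independent standard Gaussian. Let $\mathcal Q$ be the standard Gaussian law on $\mathbb C^m$.

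**The hidden-curve test.** Draw a hidden Haar-random $V$. The input consists of independent samples $a_1,\dots,a_{2d}\sim\mathcal P_V$ and a fresh challenge $a_0$. The task is to decide whether $a_0\sim\mathcal P_V$ (expectation $\mathbb E_1$) or $a_0\sim\mathcal Q$ (expectation $\mathbb E_0$). The *advantage* is the difference of the two acceptance probabilities. This is a prediction version of non-Gaussian component analysis, in which the training samples are planted under both hypotheses.

**Hypothesis H.** *For all fixed $\delta,\nu$, all $\kappa\in(0,\frac12)$ and all $0<\gamma'<1-2\kappa$, every algorithm running in time $\exp(d^{\gamma'})$ has advantage $o(1)$ when $r=\lfloor d^\kappa\rfloor$.*

### 6.1 From Certification to Learning

**Theorem 3.** *Fix $\gamma\in[0,1)$, $0<\varepsilon<\frac{1-\gamma}\pi$ and $\beta>0$. There are constants $\delta,\nu,\eta>0$ with the following property. Suppose a certifier runs in time $T(d)$ and, on random $G$, outputs at most $\big(\frac{1-\gamma}\pi-\varepsilon\big)d^{3/2}\ln d$ with probability at least $\beta$. Then the hidden-curve test with $r=\lfloor d^{(1-\gamma)/2-\varepsilon}\rfloor$ can be solved with advantage at least $\beta\eta/4-o(1)$ in time $\mathrm{poly}(d)\,T(d)$.*

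*Consequently, under Hypothesis H, $(1-\gamma)/\pi$ is the best constant certifiable in time $\exp(d^{\gamma+o(1)})$.*

**Proof.** We first map samples to ordering instances, and then use the certifier to score candidate samples.

**Embedding.** For $A\in\mathbb C^{d\times m}$, put $R=\sqrt2\,[\operatorname{Re}A,\operatorname{Im}A]$. All matrices $R$ below have full column rank almost surely. Complete $R(R^TR)^{-1/2}$ uniformly at random to an orthogonal matrix $O$.

Draw an independent random $G'$ and write its real canonical form as
$$\Sigma=\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix}\oplus\Sigma',$$
where the diagonal matrix $\Lambda$ lists the top $m$ eigenvalues of $\mathrm iG'$. Set $\Gamma(A)=O\Sigma O^T$. If the rows of $A$ are independent draws from $\mathcal Q$, then $O$ is Haar, and $\Gamma(A)$ has exactly the law of a random $G$.

Call $A$ *$\theta$-curved* if $\|R\|\le(1+\theta)\sqrt d$ and there are points $x_1,\dots,x_d\in\mathbb R/\mathbb Z$ and unit vectors $u_k\in\mathbb C^m$ with
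$$\big\|Au_k-(e^{2\pi\mathrm ikx_i})_{i\le d}\big\|\le\theta\sqrt d\qquad(1\le k\le r).$$

**Lemma 1.** *Let $\theta$ be small, and let $\delta$ be small in terms of $\theta$. Uniformly over $\theta$-curved $A$, w.h.p.*
$$\mathrm{OPT}(\Gamma(A))\ge(1-O(\sqrt\theta))\tfrac2\pi d^{3/2}(\ln r-2).$$

*Proof.* Write $G=\Gamma(A)$. By (F1), we may assume that the diagonal entries of $\Lambda$ lie in $2\sqrt d\,[1-\theta,1+\theta]$. Put $M=(R^TR/d)^{1/2}$.

Fix $k$, and let $y=(\operatorname{Re}u_k,-\operatorname{Im}u_k)$ and $y'=(\operatorname{Im}u_k,\operatorname{Re}u_k)$. Then $Ry+\mathrm iRy'=\sqrt2Au_k$, so $\|My\|^2+\|My'\|^2\ge2(1-\theta)^2$. As $\|M\|\le1+\theta$, both terms are $1+O(\theta)$. Since $M^2\preceq(1+\theta)M$,
$$\|My-y\|^2\le1-\tfrac{1-\theta}{1+\theta}\|My\|^2=O(\theta),$$
and likewise for $y'$. Therefore
$$(Ry)^TG(Ry')=d\,(My)^T\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix}My'=(2+O(\sqrt\theta))d^{3/2}.$$
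For $\mathbf c_k=(\cos2\pi kx_i)_i$ and $\mathbf s_k=(\sin2\pi kx_i)_i$, this gives $\mathbf c_k^TG\mathbf s_k=(1+O(\sqrt\theta))d^{3/2}$.

Now sort the objects by the fractional parts of $x_i+\xi_i+\zeta$. Here $\zeta$ is uniform, and the $\xi_i$ are independent with the Fejér density, whose Fourier coefficients are $(1-|k|/(r+1))_+$. If the circular displacement from $i$ to $j$ is $h\in(0,1)$, the average of $\operatorname{sgn}(\sigma(j)-\sigma(i))$ over $\zeta$ is $1-2h=\sum_{k\ge1}\frac2{\pi k}\sin2\pi kh$. Averaging also over the $\xi_i$ yields
$$\mathbb E\,H_G(\sigma)=\sum_{k=1}^r\frac2{\pi k}\Big(1-\frac k{r+1}\Big)^2\mathbf c_k^TG\mathbf s_k.$$
The coefficients sum to at least $\frac2\pi(\ln r-2)$. ∎

Say that the certifier *succeeds* if its output is at most the bound in the theorem. Since $2\varepsilon/\pi<\varepsilon$, we can fix $\theta$ so small that it succeeds on $\Gamma(A)$ with probability $o(1)$ whenever $A$ is $\theta$-curved.

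**Robustness.** Fix $V$ from now on, and draw a pool of $\lceil4d/\eta\rceil$ independent samples from $\mathcal Q$.

**Lemma 2.** *If $\delta,\nu,\eta$ are small in terms of $\theta$, then w.h.p. the following holds. Every matrix obtained from the rows $a_1,\dots,a_d$ by replacing at most $6\eta d$ of them with distinct pool vectors is $\theta$-curved.*

*Proof.* By unitary invariance take $V=I$, and let the $u_k$ be coordinate vectors. Before replacement, $R=[Z,W]$ up to column order, where $Z$ comes from the $v_i$ and $W$ is an independent Gaussian matrix.

The rows of $Z$ are independent and isotropic, and their norms have fourth moment $O(r^2)$. So $\mathbb E\|Z^TZ-dI\|_F^2=O(dr^2)=o(d^2)$. By (F2), w.h.p. $\|W\|^2\le(1+O(\sqrt\delta))d$ and $\|Z^TW\|=O(\sqrt\delta)d$. Hence $\|R\|^2\le(1+O(\sqrt\delta))d$.

Assign uniform points $x_i$ to the inactive rows as well. Then $\mathbb E|v_{ik}-e^{2\pi\mathrm ikx_i}|^2\le4\nu$. By Bernstein's inequality, w.h.p. the sum of these squared errors over $i$ is at most $5\nu d$ for every $k$.

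By (F2) and a union bound, any $6\eta d$ pool vectors form a real matrix of squared norm $O(\delta+\eta\ln(1/\eta))d$. Deleting rows cannot increase a norm. Replacement therefore increases $\|R\|^2$, and each squared column error, by $O(\delta+\eta\ln(1/\eta))d$. ∎

**The learner.** Let $S(b_1,\dots,b_i)$ be the probability that the certifier succeeds on $\Gamma(A)$ when $A$ starts with these rows and its other rows are drawn from $\mathcal Q$. Then $S(\emptyset)\ge\beta$. Take $\eta<1/10$, and for $i=1,\dots,d$ do the following.

1. Fix $d^4$ independent choices of the later rows and of the randomness of $\Gamma$ and the certifier. Let $h_i(a)$ be the resulting empirical estimate of $S(b_1,\dots,b_{i-1},a)$, plus the tie-breaker $d^{-2}\tanh(\operatorname{Re}a^{(1)})$.
2. Using $d$ fresh Gaussian samples, choose empirical quantiles $\tau_-<\tau_+$ so that $\mathcal Q(h_i\le\tau_-)\in[2\eta,3\eta]$ and $\mathcal Q(h_i>\tau_+)\in[\eta/2,\eta]$, except with probability $e^{-\Omega(d)}$.
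3. Toss a coin with heads probability $\eta$. If it shows heads, or if $h_i(a_i)\le\tau_-$, read new pool vectors until one has $h_i>\tau_+$, and let $b_i$ be that vector. Otherwise, or if the pool runs out, let $b_i=a_i$.

The score $h_i$ has no atoms under $\mathcal P_V$ or $\mathcal Q$. For each fixed $a$, its mean absolute error is at most $2d^{-2}$.

Let $F_{\mathcal P}$ and $F_{\mathcal Q}$ be its distribution functions under these two laws. Call step $i$ *informative* if $\sup|F_{\mathcal P}-F_{\mathcal Q}|>\eta$. Let $i^*$ be the first step that is informative or whose quantiles fail, with $i^*=d+1$ if there is none. The pool runs out before $i^*$ with probability $o(1)$, so we analyze the process with an unlimited pool.

At a step $i<i^*$, the score $h_i(b_i)$ stochastically dominates the score of a Gaussian row. Indeed, conditionally on everything before line 3:

- For $y\le\tau_-$, we have $\Pr[h_i(b_i)\le y]=0$.
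- For $\tau_-<y\le\tau_+$, this probability is at most $F_{\mathcal P}(y)-F_{\mathcal P}(\tau_-)\le F_{\mathcal Q}(y)-F_{\mathcal Q}(\tau_-)+2\eta\le F_{\mathcal Q}(y)$.
- For $y>\tau_+$, we have $\Pr[h_i(b_i)>y]\ge\eta\frac{1-F_{\mathcal Q}(y)}{1-F_{\mathcal Q}(\tau_+)}\ge1-F_{\mathcal Q}(y)$.

The conditional law of $b_i$ is also bounded by the fixed measure $\mathcal P_V+\frac2\eta\mathcal Q$. Write $S_i=S(b_1,\dots,b_i)$, so that $S_{i-1}=\int S(b_1,\dots,b_{i-1},a)\,d\mathcal Q(a)$. Then
$$\mathbb E\big[1_{i<i^*}(S_i-S_{i-1})\big]\ge-\mathbb E\!\int\!\big|h_i(a)-S(b_1,\dots,b_{i-1},a)\big|\,d\big(\mathcal P_V+(1+\tfrac2\eta)\mathcal Q\big)\ge-O(d^{-2}).$$
Summing over $i$ gives $\mathbb E\,S_{i^*-1}\ge\beta-o(1)$.

Before $i^*$, each row is replaced with conditional probability at most $\eta+F_{\mathcal P}(\tau_-)\le5\eta$. By Azuma's inequality, w.h.p. at most $6\eta d$ such rows are replaced. Lemmas 1 and 2 now give $\mathbb E[1_{i^*=d+1}S_d]=o(1)$. Hence an informative step exists with probability at least $\beta-o(1)$.

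Finally, use $a_{d+1},\dots,a_{2d}$ and $d$ new Gaussian samples to estimate both distribution functions of every $h_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. all errors are at most $\eta/8$. If some estimated difference exceeds $\eta/2$ in absolute value, apply that threshold test, suitably oriented, to $a_0$. Otherwise reject.

When the estimates are accurate, any selected test has advantage at least $\eta/4$, and a test is selected whenever an informative step exists. ∎

### 6.2 Low-Degree Lower Bound

Degree $D$ is a customary proxy for running time $\exp(\tilde\Theta(D))$. The next theorem is thus the low-degree counterpart of Hypothesis H.

**Theorem 4.** *There are $c,C>0$, depending only on $\delta$ and $\nu$, such that for large $d$ every real polynomial $f$ of degree $D\le cd/r^2$ in the real and imaginary parts of $a_0,\dots,a_{2d}$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le C\,\frac{r^2}d\sqrt{\operatorname{Var}_0f}.$$

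**Proof.** Assume $D\ge1$. By subtracting a constant, it suffices to prove the bound with $\mathbb E_0f^2$ in place of the variance. Averaging $f$ over simultaneous unitary rotations preserves both means and does not increase $\mathbb E_0f^2$. So we may assume that $f$ is invariant and that $a_i=(v_i,g_i)$. Under $\mathbb E_0$, row $0$ is always inactive.

**Expansion in multigraphs.** Define the complex Hermite polynomials by
$$\sum_{p,q}\mathrm{He}_{p,q}(z)\frac{s^pt^q}{p!\,q!}=e^{sz+t\bar z-st}.$$
They are orthogonal under the Gaussian law, with squared norms $p!\,q!$. Let ${:}F{:}$ be obtained from a polynomial $F$ by replacing each $z^p\bar z^q$ with $\mathrm{He}_{p,q}(z)$, coordinate by coordinate. The inverse map is Gaussian smoothing, so both maps preserve unitary invariance.

By the first fundamental theorem of invariant theory, invariant polynomials are polynomials in the Gram matrix $vv^*+gg^*$, where $v$ and $g$ have rows $v_i$ and $g_i$. The binomial theorem then gives
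$$f=\sum_{\alpha,\beta}\frac{c_{\alpha+\beta}}{\alpha!\,\beta!}\;{:}(gg^*)^\alpha{:}\;{:}(vv^*)^\beta{:}\tag{6.1}$$
with $|\alpha|+|\beta|\le D$. The multi-indices are directed multigraphs on $\{0,\dots,2d\}$, with loops allowed. Write $\operatorname{supp}\alpha$ for the set of non-isolated vertices, and put
$$\mu(\beta)=\mathbb E_1\,{:}(vv^*)^\beta{:}\,,\qquad t_\alpha=\sum_{\beta:\ \operatorname{supp}\beta\cap\operatorname{supp}\alpha=\emptyset}\frac{c_{\alpha+\beta}\,\mu(\beta)}{\beta!}.$$

The function $\mu$ is multiplicative over connected components. Conditionally on any vertex of $\beta$ being inactive, ${:}(vv^*)^\beta{:}$ has mean zero. Separating the component of vertex $0$ therefore gives
$$\mathbb E_1f-\mathbb E_0f=\sum_{\alpha\in\mathcal C}\frac{\mu(\alpha)\,t_\alpha}{\alpha!},\tag{6.2}$$
where $\mathcal C$ consists of the connected multigraphs with $0\in\operatorname{supp}\alpha$ and at most $D$ edges.

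**A lower bound on the norm.** Let $m'=m-r$, and choose $c$ small enough that $m'-D\ge\delta d/2$. For any coefficients $y_\alpha$ with $|\alpha|\le D$, we claim that
$$\mathbb E\Big|\sum_\alpha\frac{y_\alpha}{\alpha!}{:}(gg^*)^\alpha{:}\Big|^2\ge\sum_\alpha\frac{|y_\alpha|^2}{\alpha!}(\delta d/2)^{|\alpha|}.\tag{6.3}$$

Different degrees are orthogonal, so fix $|\alpha|=\ell$. For $\ell$-tuples $\mathbf i,\mathbf j$ of vertices, let $\mathbf y_{\mathbf i,\mathbf j}=y_\alpha$, where $\alpha$ has edges $(i_s,j_s)$. Then $\|\mathbf y\|^2=\ell!\sum|y_\alpha|^2/\alpha!$. Wick's formula expresses the left side of (6.3) as
$$\frac1{\ell!}\sum_{\tau\in\mathcal S_\ell}(m')^{\operatorname{cyc}(\tau)}\langle\mathbf y,\tau\mathbf y\rangle,$$
where $\tau$ permutes the entries of $\mathbf j$ and cyc counts cycles.

Jucys's identity states that $\sum_\tau(m')^{\operatorname{cyc}(\tau)}\tau=\prod_{s\le\ell}(m'+J_s)$. Here the sums of transpositions $J_s=\sum_{u<s}(u\ s)$ commute, are self-adjoint, and have norm less than $\ell$. The product is therefore at least $(m'-\ell)^\ell$, which proves (6.3).

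Let $f_U$ be the part of (6.1) with $\operatorname{supp}\alpha=U$. These parts are orthogonal, because their Hermite monomials involve different sets of rows of $g$. For $U\ni0$, all rows in $U$ are inactive with probability $\nu^{|U|-1}$ under $\mathbb E_0$. Given this event and $g$, the mean of $f_U$ is $\sum_{\operatorname{supp}\alpha=U}t_\alpha\,{:}(gg^*)^\alpha{:}/\alpha!$. Jensen's inequality and (6.3) give
$$\mathbb E_0f^2\ge\sum_{\alpha\in\mathcal C}\nu^{|\operatorname{supp}\alpha|-1}(\delta d/2)^{|\alpha|}\frac{|t_\alpha|^2}{\alpha!}.$$
Applying Cauchy–Schwarz to (6.2), we get
$$|\mathbb E_1f-\mathbb E_0f|^2\le\mathbb E_0f^2\cdot\sum_{\alpha\in\mathcal C}\frac{|\mu(\alpha)|^2}{\alpha!\,\nu^{|\operatorname{supp}\alpha|-1}(\delta d/2)^{|\alpha|}}.\tag{6.4}$$

**Bounding the moments.** Suppose $\alpha\in\mathcal C$ has $n$ vertices and $\ell$ edges, and let $\rho=\ell-n+1$. Since $v$ matches two Gaussian moments, $\mu(\alpha)=0$ unless every degree is at least three. So we may assume $2\ell\ge3n$, which gives
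$$n\le\ell\le3\rho-3,\qquad 2\le\rho\le D.$$

Expand $(vv^*)^\alpha$ by giving each edge a label in $\{1,\dots,r\}$. Let $p_{ik}$ and $q_{ik}$ count the edges with label $k$ that leave and enter $i$, and put $w=\prod_{i,k}p_{ik}!\,q_{ik}!$.

By the generating function, the Gaussian noise in an active row multiplies $\mathrm{He}_{p,q}$ by $(1-\nu)^{(p+q)/2}$ in expectation. Averaging over $x_i$ then eliminates the labeling unless $\sum_kk(p_{ik}-q_{ik})=0$ at every vertex. Call the remaining labelings *flows*. A flow is determined by its labels outside a spanning tree, so there are at most $r^\rho$ flows.

For $|z|=1$,
$$|\mathrm{He}_{p,q}(z)|\le\sum_jj!\binom pj\binom qj\le2^{p+q}\sqrt{p!\,q!}.$$
Each flow thus contributes at most $4^\ell\sqrt w$ in absolute value, and
$$|\mu(\alpha)|^2\le16^\ell r^\rho\sum_{\text{flows}}w.\tag{6.5}$$

**Summing over multigraphs.** Fix the vertex set. For each $\alpha$, choose a spanning tree $T$, retaining its edge directions, and write $\alpha=T+\beta$ with $|\beta|=\rho$. The pair consisting of $\alpha$ and a flow is determined by $T$, $\beta$ and the labels on $\beta$. We have $\alpha!\ge\beta!$, and the inequality $(x+y)!\le2^{x+y}x!\,y!$ gives
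$$w(\alpha)\le4^\ell\,w(\beta)\prod_i\deg_T(i)!.$$

For $n\ge2$, there are $(n-2)!/\prod_i(d_i-1)!$ trees with degrees $d_i$. There are at most $4^n$ degree sequences and $2^n$ orientations, and $\prod d_i\le2^n$. Hence
$$\sum_T\prod_i\deg_T(i)!\le16^n(n-1)!,$$
which also holds for $n=1$.

The sum of $w(\beta)/\beta!$ over $\beta$ and its labelings equals $1/\rho!$ times the sum of $w$ over sequences of $\rho$ labeled edges. Appending an edge $(i,j)$ with label $k$ multiplies $w$ by $(1+p_{ik})(1+q_{jk})$. These multipliers sum to at most $r(n+\rho)^2\le9r\rho^2$. So this sum is at most $(9r\rho^2)^\rho/\rho!\le(27r\rho)^\rho$.

There are at most $(2d)^{n-1}/(n-1)!$ vertex sets. Combining these bounds with (6.5), the terms of the sum in (6.4) with given $(n,\ell)$ total at most
$$(2d/\nu)^{n-1}\,64^\ell\,16^n\,(27r^2\rho)^\rho\,(\delta d/2)^{-\ell}\le(Kr^2\rho/d)^\rho$$
for some $K=K(\delta,\nu)$. Each $\rho$ arises from at most $3\rho$ pairs $(n,\ell)$. If $c\le1/(2K)$, the whole sum is at most
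$$\sum_{\rho\ge2}3\rho\,(Kr^2\rho/d)^2\,2^{2-\rho}=O(r^4/d^2).\qquad∎$$

## 7 Conclusions

On its own Thompson samples, the relaxation behind BOPS-T overestimates the optimum by a factor $\Theta(\ln d)$. To first order, its value is matched by a formula that uses only $\|G\|$ and $\max|G_{ij}|$. Under Hypothesis H, no polynomial-time certifier has a smaller leading constant, and a constant-factor certificate requires time $\exp(d^{1-o(1)})$.

Hypothesis H is introduced here and remains unproved. Theorem 4 is evidence for it, but low-degree predictions can fail (Jia and Vijayaraghavan 2026). Our results are asymptotic and make no claim about the original benchmarks, where $d\le16$. They also concern certified bounds only: by Proposition 1, sorting already *finds* a constant fraction of the optimum in expectation. Future work includes proving the same trade-off for the sum-of-squares hierarchy.
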